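\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\bi}{{\boldsymbol{i}}}
\newcommand{\bj}{{\boldsymbol{j}}}
\newcommand{\bk}{{\boldsymbol{k}}}
\newcommand{\bJ}{{\boldsymbol{J}}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\ba}{{\boldsymbol{\alpha}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hol}{\mathcal{H}^{\ba}(R)}
\newcommand{\data}{\,|\,\bX,\bY}

\begin{document}
\begin{center}
\large{\textbf{Supremum Norm Posterior Contraction under Nearly Uniform Designs:\\ The Polynomial Loss of Tensor Product Spike-and-Slab}}
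\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yoo, Rivoirard and Rousseau proposed a spike-and-slab prior on tensor product wavelets for adaptive supremum norm estimation in regression with uniform covariates. We ask how its posterior behaves when the design density is only within $\delta$ of the uniform density. In one dimension, a small $\delta$ costs nothing. In every dimension $d\geq2$ and for every $\delta>0$, the posterior can miss the minimax rate by a power of the sample size. We prove upper and lower bounds showing that the worst power is of exact order $\delta^{2/(2d-3)}$ as $\delta\to0$. The failure occurs for a fixed design density and a fixed regression function, which may be isotropic. Even a continuous density can cause a loss larger than every power of $\log n$. The lower bound comes from a cascade of spurious wavelets which the posterior selects with probability tending to one. The upper bound comes from a mixed norm inequality for wavelet thresholding.
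\end{abstract}

\noindent\textbf{Keywords:} Supremum norm, Posterior contraction, Random design, Spike-and-slab, Wavelet tensor products, Lower bounds, Littlewood--Paley inequalities.\\

\noindent\textbf{MSC2020 classifications:} Primary 62G08; secondary 62G20, 62F15, 42C40

\section{Introduction}
Suppose that we observe independent pairs $(\bX_i,Y_i)$ from the regression model
\begin{align}\label{eq:model}
Y_i=f(\bX_i)+\varepsilon_i,\qquad i=1,\dotsc,n.
\end{align}
The covariates $\bX_i$ have a density $w$ on $[0,1]^d$. The errors are $\mathrm{N}(0,\sigma^2)$ with unknown $\sigma$, and are independent of the covariates. If $f$ has smoothness $\alpha_l$ in direction $l$, and $\alpha^*$ is the harmonic mean of $\alpha_1,\dotsc,\alpha_d$, then the minimax rate under supremum norm loss is
\begin{align*}
\epsilon_n=(\log n/n)^{\beta},\qquad\beta=\frac{\alpha^*}{2\alpha^*+d}.
\end{align*}

Posterior contraction in this norm was studied for known smoothness by Gin\'e and Nickl \cite{GN}, Castillo \cite{C} and Yoo and Ghosal \cite{YG}. Hoffmann et al.~\cite{HRS} showed that wavelet spike-and-slab priors adapt to the smoothness in the white noise model. Later adaptive results include Naulet \cite{Na} for density estimation, and Ro\v{c}kov\'a and Rousseau \cite{RR} for univariate regression with suitably regular fixed designs. For the multivariate model \eqref{eq:model}, Yoo, Rivoirard and Rousseau \cite{YRR} placed the spike-and-slab prior on tensor product wavelets with a separate resolution level in each direction. This basis, also called hyperbolic, is the usual tool for adapting to anisotropy (Neumann \cite{Ne}, Autin et al.~\cite{ACF}). The contraction theorem of \cite{YRR} is stated for fixed designs whose empirical distribution is very close to uniform, and uniform random designs are discussed in a remark.

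Covariates are seldom exactly uniform, so it is natural to ask what happens if we only know that $\|w-1\|_\infty\leq\delta$. There are good reasons to expect no change. The Gram matrix of the wavelets is within $\delta+o(1)$ of the identity in operator norm. Least squares projections on full spline or wavelet spaces are stable in supremum norm for every density bounded away from zero and infinity (Huang \cite{H}, Chen and Christensen \cite{CC}). The nonadaptive posterior of \cite{YG} also allows nonuniform designs.

We show that this expectation is wrong when $d\geq2$, and we determine by how much. The worst case contraction rate of the posterior of \cite{YRR} lies between
\begin{align*}
\epsilon_n\,n^{c\,\delta^{2/(2d-3)}}\qquad\text{and}\qquad\epsilon_n\,n^{C\,\delta^{2/(2d-3)}},
\end{align*}
where $c,C>0$ do not depend on $\delta$. The exponent of the loss is thus of order $\delta^2$ for $d=2$, $\delta^{2/3}$ for $d=3$ and $\delta^{2/5}$ for $d=4$. For $d=1$ and small $\delta$, the rate remains $\epsilon_n$.

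The loss is caused by feedback in the selection of coefficients. The posterior ignores the part of the true function whose coefficients are below the detection threshold. Under a nonuniform design, this residual can correlate with wavelets that are absent from the truth, and these are then selected. They leave a larger residual on a smaller set, which causes further wavelets to be selected. A tensor product basis has enough different shapes to repeat this step a multiple of $\log n$ times, with the error doubling each time.

The closest work we know on instability under a change of design is by Maran and Szepesv\'ari \cite{MS}. They show that a linear least squares projection is stable when the relative perturbation of the design is small compared with the inverse of its Lebesgue constant. They also construct feature spaces on finite sets where larger perturbations make this constant exponentially large. In our problem the basis is given, and the unstable subspace has to be chosen by the posterior itself. Peng \cite{P} finds a different source of polynomial suboptimality in supremum norm, for Lipschitz least squares in dimension at least three.

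Several ideas in the proofs come from earlier work. Conditioning the posterior on all coefficients but one is the quasi-white noise device of \cite{YRR}. Our comparison of marginal likelihoods is of the kind used for model selection consistency, as in Castillo et al.~\cite{CSV}. The pointwise bound for univariate thresholding goes back to Tao \cite{T}, and the square function estimates follow Chang et al.~\cite{CWW}. Absorbing a bounded perturbation in $L_q$, with $q$ depending on its size, is the method of Meyers \cite{M}. The new ingredients are the cascade, and the mixed norm argument which shows that its growth cannot be exceeded.

Section \ref{sec:notation} fixes notation, and Section \ref{sec:prior} gives the prior and the assumptions. The main results are in Section \ref{sec:result}. They rest on two deterministic propositions, which are stated in Section \ref{sec:det}. Section \ref{sec:proof} contains the proofs, and Section \ref{sec:tech} collects technical lemmas.

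\section{Notations}\label{sec:notation}
For a multi-index $\bj$ we write $|\bj|=\sum_lj_l$, and inequalities between multi-indices are coordinatewise. For a set, $|\cdot|$ is its cardinality or its Lebesgue measure. The Euclidean norm is $\|\cdot\|$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ refer to Lebesgue measure, while $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ refer to the empirical measure of the covariates. We regard $Y$ and $\varepsilon$ as functions on the design points. Functions on $[0,1]^d$ are extended by zero, and $\mathcal{M}$ is the uncentered Hardy--Littlewood maximal operator on $\mathbb{R}$. We put
\begin{align*}
\lambda_n=\sqrt{\log n/n}=\epsilon_n^{1+d/(2\alpha^*)}.
\end{align*}
Positive constants $c,C$ may change from line to line. They may depend on $d$, the wavelets, the prior, and the quantities $\ba,R,\sigma_0$ below. They never depend on $n$, $\delta$, an integrability exponent $q$, the true function or the design density. We write $x\asymp y$ if $cy\leq x\leq Cy$. How large $n$ has to be may depend on $\delta$.

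\section{Wavelet prior and nearly uniform designs}\label{sec:prior}
Let $\{\psi_{j,k}\}$ be a continuously differentiable Cohen--Daubechies--Vial basis of $L_2[0,1]$ with fixed initial level $N$, see \cite{CDV}. We assign the $2^N$ father wavelets to level $j=N-1$. The following standard properties will be used.
\begin{enumerate}
\item The function $\psi_{j,k}$ is supported in an interval of length at most $C2^{-j}$, and on $[0,1]$ we have $|\psi_{j,k}|+2^{-j}|\psi_{j,k}'|\leq C2^{j/2}$. An interval of length $2^{-j}$ meets at most $C$ supports of level $j$.
\item The span of the levels up to $j$ has an orthonormal basis of $2^{j+1}$ father wavelets which satisfy the same bounds.
\item Mother wavelets have integral zero. Away from the boundary they are the functions $2^{j/2}\psi(2^j\cdot-k)$, where $\psi$ is a compactly supported Daubechies wavelet.
\end{enumerate}
For $Q=(\bj,\bk)$, let $\psi_Q(\boldsymbol{x})=\prod_l\psi_{j_l,k_l}(x_l)$ and $g_Q=\langle g,\psi_Q\rangle$. We call $\bj$ the level of $Q$. Let $K_\bj$ be the $L_2$-projection on the levels $\leq\bj$. A box of level $\bj$ is a dyadic box $\Delta\subset[0,1]^d$ with sides $2^{-j_l}$, and $\Delta^*$ is its concentric dilate by a large fixed factor. For such a box, the properties above give
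\begin{align}\label{eq:local}
\sup_{\Delta}|K_\bj g|+\sup_\Delta\sum_\bk|g_{\bj,\bk}\psi_{\bj,\bk}|\leq\frac{C}{|\Delta|}\int_{\Delta^*}|g|.
\end{align}

Choose truncation levels with $J_{n,l}/\log_2n\to\tau_l>0$ and $\tau:=\sum_l\tau_l<1$. Let $\Lambda_n$ be the set of indices with $\bj\leq\bJ_n$, and let $V_n$ be the span of the corresponding wavelets. Its dimension is $D_n=n^{\tau+o(1)}$. Let $\Lambda_0$ consist of the indices of level $(N-1,\dotsc,N-1)$. The prior $\Pi$ is given by independent components
\begin{gather}\label{eq:prior}
f=\sum_{Q\in\Lambda_n}\theta_Q\psi_Q,\qquad
\theta_{\bj,\bk}\sim(1-\omega_{\bj,n})\,\mathrm{Dirac}_0+\omega_{\bj,n}\,p(\cdot),\qquad\sigma\sim\pi_\sigma.
\end{gather}
On $\Lambda_0$ the weight is $\omega_{\bj,n}=1$. Elsewhere, for some $a>0$,
\begin{align*}
n^{-a}\leq\omega_{\bj,n}\leq\min\{2^{-3|\bj|/2},1/2\}.
\end{align*}
The slab density $p$ is bounded on $\mathbb{R}$, and is positive and Lipschitz on an interval $[-R_0,R_0]$. The density $\pi_\sigma$ is positive and continuous on $(0,\infty)$.

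The choice $\tau=1/2$ corresponds to the prior of \cite{YRR}. We have added the Lipschitz condition, which is used only for the lower bounds. It holds for the Gaussian, Laplace, uniform and $t$ slabs.

\begin{definition}
For $\ba\in(0,\infty)^d$ and $R>0$, let $\Hol$ be the set of continuous functions on $[0,1]^d$ such that
\begin{align*}
|\langle f,\psi_{\bj,\bk}\rangle|\leq R\,2^{-|\bj|/2-\max_l\alpha_lj_l}\quad\text{for all }(\bj,\bk).
\end{align*}
Let $\mathcal{W}_\delta$ be the set of probability densities $w$ on $[0,1]^d$ with $\|w-1\|_\infty\leq\delta$.
\end{definition}
This is the usual coefficient bound for anisotropic H\"older functions, when the wavelets have enough vanishing moments.

\begin{assumption}\label{ass}
The data follow \eqref{eq:model} with $f=f_0\in\Hol$, $\sigma=\sigma_0>0$ and $w\in\mathcal{W}_\delta$. Here $0<R<R_0$, and $\alpha_l\tau_l>\beta$ for $l=1,\dotsc,d$.
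\end{assumption}
The last condition says that the prior is truncated beyond the optimal resolution in every direction. If $\tau_l=1/(2d)$ and $\alpha_l=\alpha$ for all $l$, it reads $\alpha>d/2$, as in \cite{YRR}. We write $\E_{f_0,w}$ for expectation under the true law, $\theta^0_Q=\langle f_0,\psi_Q\rangle$, and $\theta^0=(\theta^0_Q)_{Q\in\Lambda_n}$.

\section{Posterior contraction under nearly uniform designs}\label{sec:result}
Throughout, the prior is \eqref{eq:prior} and Assumption \ref{ass} holds. For $d\geq2$ put
\begin{align*}
\kappa(\delta)=\delta^{2/(2d-3)}.
\end{align*}

\begin{theorem}[Order of the polynomial loss]\label{th:main}
There are constants $\delta_0,c,C>0$ such that the following holds for every $0<\delta\leq\delta_0$. All suprema are over $f_0\in\Hol$ and $w\in\mathcal{W}_\delta$.

\noindent(a) Lower bound. If $d\geq2$, then
\begin{align*}
\sup_{f_0,w}\E_{f_0,w}\Pi\left(\|f-f_0\|_\infty>\epsilon_nn^{c\kappa(\delta)}\data\right)\to1.
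\end{align*}
Moreover, there is one pair $(f_0,w)$, not depending on $n$, for which this expectation tends to $1$ along a subsequence.

\noindent(b) Upper bound. If $d\geq2$, then
\begin{align*}
\sup_{f_0,w}\E_{f_0,w}\Pi\left(\|f-f_0\|_\infty>\epsilon_nn^{C\kappa(\delta)}\data\right)\to0.
\end{align*}

\noindent(c) One dimension. If $d=1$, then
\begin{align*}
\sup_{f_0,w}\E_{f_0,w}\Pi\left(\|f-f_0\|_\infty>C\epsilon_n\data\right)\to0.
\end{align*}
\end{theorem}

The classes $\mathcal{W}_\delta$ increase with $\delta$, so (a) gives a polynomial loss for every $\delta>0$. Continuity of the design density does not restore the minimax rate, even up to logarithmic factors.

\begin{theorem}[Continuous design densities]\label{th:cont}
Let $d\geq2$ and $\delta>0$, and let $L_n\geq1$ satisfy $\log L_n=o(\log n)$. There are $f_0\in\Hol$ and a continuous $w\in\mathcal{W}_\delta$ such that
\begin{align*}
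\limsup_{n\to\infty}\E_{f_0,w}\Pi\left(\|f-f_0\|_\infty>L_n\epsilon_n\data\right)=1.
\end{align*}
\end{theorem}

Both theorems are proved in Section \ref{sec:proof1}. They have a direct consequence for credible bands. Consider sets of posterior probability at least $1/2$ and supremum norm diameter at most $\epsilon_nn^{c\kappa(\delta)}$. At the pair in Theorem \ref{th:main}(a), their frequentist coverage tends to zero along a subsequence.

\subsection{Discussion on the exponent}
The construction behind (a) explains the number $2/(2d-3)$. One stage of the cascade uses $H^{d-1}$ levels $\bj$ with the same value of $|\bj|$, and all its wavelets have amplitude $A$. On a thin set where all these levels overlap, they produce about $H$ different frequencies in the first variable. About $H^{d-2}$ levels share each frequency and add with the same sign, while different frequencies add in squares. The residual there has size $AH^{d-2}H^{1/2}=AH^{d-3/2}$.

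Multiplying this residual by $w-1$ can imitate a signal of amplitude $2A$ as soon as $\delta H^{d-3/2}$ is a large constant. So the error doubles every $H\asymp1/\kappa(\delta)$ resolution levels, and a multiple of $\log n$ levels is available. Part (b) says that no other arrangement gives an exponent of larger order.

\begin{remark}
The proof of (c) uses only that the levels are totally ordered. It applies equally to the ordinary multivariate wavelet basis, with one level $j$ common to all directions, if $|\bj|$ is read as $dj$ and the smoothness is isotropic. For isotropic truths and small $\delta$, the loss is therefore due to the choice of the tensor product basis.
\end{remark}

We determine the order of the exponent, but not its leading constant. We also do not decide which modulus of continuity of $w$ is enough for the rate $\epsilon_n$ when $d\geq2$.

\section{Two deterministic results on thresholding}\label{sec:det}
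We will see that the error of a posterior draw is, up to a small remainder, a thresholded version of $w-1$ times its own residual. This section describes how large a solution of such a relation can be. Fix constants $0<c_0\leq C_0$.

\begin{definition}\label{def:thr}
Let $g$ be bounded, and let $F=\sum_QF_Q\psi_Q$, where the sum is over all indices with level at most a given multi-index. We call $F$ a \emph{$\lambda$-thresholding} of $g$ if, for all these indices,
\begin{align*}
|F_Q-g_Q|\leq C_0\lambda,\qquad\text{and}\qquad F_Q=0\ \text{ whenever }|g_Q|\leq c_0\lambda.
\end{align*}
\end{definition}
The definition implies that
\begin{align}\label{eq:thr}
|F_Q|\leq C|g_Q|,\qquad|F_Q-g_Q|\leq C\min\{|g_Q|,\lambda\}.
\end{align}

\begin{proposition}[Stability]\label{prop:stable}
Let $F\in V_n$ be a $\lambda$-thresholding of $g$ over $\Lambda_n$. Suppose that $|g|\leq\delta|F|+\gamma$ pointwise, for a number $\gamma>0$. There are constants $c,C$, depending only on $d,c_0,C_0$ and the wavelets, such that for large $n$:
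\begin{enumerate}
\item[(i)] if $d\geq2$, $q\geq4$ and $\delta q^{d-3/2}\leq c$, then $\|F\|_\infty\leq C(\log n)^dn^{2/q}\gamma$;
\item[(ii)] if $d=1$ and $\delta\leq c$, then $\|F\|_\infty\leq C\gamma$.
\end{enumerate}
\end{proposition}

The next result supplies a truth $u$, a design density $1+\mu$, and a much larger sparse function $v$. Under this design, the residual $u-v$ has no detectable correlation with any single wavelet.

\begin{proposition}[Cascade]\label{prop:cascade}
Let $d\geq2$, and fix $M\geq1$ and $\vartheta,s\in(0,1)$. There is $c_*>0$ with the following property. Let $0<\delta\leq1$, and let $O$ be an open cube with closure in $(0,1)^d$. For all large $n$ there are $u,v\in V_n$ and a function $\mu$ vanishing outside $O$, with $|\mu|\leq\delta$ and $\int\mu=0$, such that:
\begin{enumerate}
\item[(i)] $u\in\Hol$, and $v=M\lambda_n\sum_{Q\in S}\psi_Q$ with $|S|\leq n^s$;
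\item[(ii)] the expansions of $u$ and $v$ use disjoint subsets of $\Lambda_n\setminus\Lambda_0$, all their wavelets are supported in $O$, and $\|u\|_\infty+\|v\|_\infty\leq\epsilon_nn^s$;
\item[(iii)] $\rho=(1+\mu)(u-v)$ satisfies $\rho_Q=0$ for $Q\in S$, and $|\rho_Q|\leq\vartheta\lambda_n$ for every $Q$;
\item[(iv)] some $(\bj,\bk)\in S$ satisfies $\lambda_n2^{|\bj|/2}\geq\epsilon_nn^{c_*\kappa(\delta)}$.
\end{enumerate}
\end{proposition}

\section{Proofs}\label{sec:proof}
Fix $s_0>0$ with $3s_0<\min\{\beta,(1-\tau)/2\}$, and write $K_n=K_{\bJ_n}$. There are at most $Ct^d$ levels with $\max_l\alpha_lj_l\leq t$, for $t\geq1$. Hence Assumption \ref{ass} gives
\begin{align}\label{eq:bias}
\|f_0-K_nf_0\|_\infty\leq C\sum_{\bj\not\leq\bJ_n}2^{-\max_l\alpha_lj_l}\leq C(\log n)^d2^{-\min_l\alpha_lJ_{n,l}}=o(\epsilon_n).
\end{align}
Let $G=(\langle\psi_Q,\psi_{Q'}\rangle_n)_{Q,Q'\in\Lambda_n}$, and define the operator $\mathcal{E}$ on $V_n$ by
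\begin{align*}
\langle\mathcal{E}F,F'\rangle=\langle F,F'\rangle_n-\int FF'w,\qquad F,F'\in V_n.
\end{align*}
We always take $\delta\leq\delta_0\leq1/4$. By Lemma \ref{lem:design}, we may work on the event that
\begin{align}\label{eq:gram}
(1-2\delta_0)I\preceq G\preceq(1+2\delta_0)I,\qquad\|\mathcal{E}F\|_\infty\leq n^{-s_0}\|F\|_\infty\quad\text{for all }F\in V_n.
\end{align}
By Lemma \ref{lem:consistent}, the posterior concentrates on
\begin{align*}
\mathcal{U}_n=\{(\theta,\sigma):\|\theta-\theta^0\|\leq n^{-s_0},\ |\sigma-\sigma_0|\leq n^{-s_0}\}.
\end{align*}
All statements about probabilities tending to one are uniform in $f_0$ and $w$.

\subsection{Proof of the main results}\label{sec:proof1}
We use two descriptions of the posterior, Lemmas \ref{lem:post} and \ref{lem:select}, which are proved in Section \ref{sec:proof2}. The constants $c_0,C_0$ and $M$ are those of these lemmas.

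\begin{proof}[Proof of Theorem \ref{th:main}(b) and (c)]
Let $e=f-K_nf_0$ and $g=(w-1)(f_0-f)-\mathcal{E}e$, and work on the event of Lemma \ref{lem:post}. Then
\begin{align*}
F=\sum_{Q\in\Lambda_n}e_Q\one\{|g_Q|>c_0\lambda_n\}\psi_Q
\end{align*}
is a $\lambda_n$-thresholding of $g$. By the same lemma, the coefficients of $e-F$ are bounded by $C\lambda_n$ on $\Lambda_0$, and by $C\min\{\lambda_n,|\theta^0_Q|\}$ elsewhere. Since $\max_l\alpha_lj_l\geq\alpha^*|\bj|/d$,
\begin{align*}
\|e-F\|_\infty\leq C\lambda_n+C\sum_{\bj\leq\bJ_n}\min\{\lambda_n2^{|\bj|/2},2^{-\alpha^*|\bj|/d}\}\leq C\epsilon_n(\log n)^{d-1}.
\end{align*}
Here we used that at most $C(\log n)^{d-1}$ levels share a value of $|\bj|$, and that the two geometric sequences cross at height $\epsilon_n$. Together with \eqref{eq:bias} and \eqref{eq:gram}, this gives $|g|\leq\delta|F|+\gamma$ with
\begin{align*}
\gamma=C\epsilon_n(\log n)^{d-1}+n^{-s_0}\|F\|_\infty.
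\end{align*}
If $d=1$, Proposition \ref{prop:stable}(ii) yields $\|F\|_\infty\leq C\epsilon_n$ for large $n$, and (c) follows.

If $d\geq2$, take $q=(c/\delta)^{2/(2d-3)}$ with $c$ from Proposition \ref{prop:stable}(i). For small $\delta_0$ we have $q\geq4$ and $2/q<s_0$. The second term of $\gamma$ can then be absorbed, so $\|F\|_\infty\leq C(\log n)^{2d}n^{2/q}\epsilon_n$. Thus $\|f-f_0\|_\infty\leq\epsilon_nn^{3/q}$ for large $n$. This is (b), because $1/q\asymp\kappa(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(a) and Theorem \ref{th:cont}]
We may assume $\delta\leq\delta_0$. Apply Proposition \ref{prop:cascade} with $s=s_0/2$ and $\vartheta=c_0/(2|\Lambda_0|^{1/2})$. For large $n$, the choices
\begin{align*}
f_0=u,\qquad w=1+\mu,\qquad f^*=v,\qquad S^*=S\cup\Lambda_0
\end{align*}
satisfy the conditions of Lemma \ref{lem:select}. Let $Q$ be the index in (iv), for which $\theta^0_Q=0$. With expected posterior probability tending to one, $|\theta_Q|\geq M\lambda_n/2$, and then
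\begin{align}\label{eq:large}
\|f-f_0\|_\infty\geq|\theta_Q|/\|\psi_Q\|_1\geq c\lambda_n2^{|\bj|/2}\geq c\epsilon_nn^{c_*\kappa(\delta)}.
\end{align}
This proves the first assertion of (a), with constant $c_*/2$.

To obtain a fixed pair, take disjoint open cubes $O_1,O_2,\dotsc$ with closures in $(0,1)^d$. Put $\delta_r=\delta$ for Theorem \ref{th:main}(a), and $\delta_r=\delta/r$ for Theorem \ref{th:cont}, for $r\geq1$. Let $u_r,v_r,\mu_r$ be given by Proposition \ref{prop:cascade} for $\delta_r$, $O_r$ and $n=n_r$. Choose $n_r$ recursively, so large that:
\begin{itemize}
\item the nonzero coefficients of $u_1,\dotsc,u_{r-1}$ have indices in $\Lambda_{n_r}$, number at most $n_r^{s_0/2}$, and exceed $M\lambda_{n_r}$ in absolute value;
\item $\|u_r\|_\infty\leq1/n_{r-1}$ if $r\geq2$;
\item for Theorem \ref{th:cont}, $cn_r^{c_*\kappa(\delta_r)}>L_{n_r}$, with $c$ as in \eqref{eq:large}.
\end{itemize}
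Let $\widetilde{\mu}_r$ be continuous and compactly supported in $O_r$, with $|\widetilde\mu_r|\leq\delta_r$, $\int\widetilde\mu_r=0$ and $\|\widetilde\mu_r-\mu_r\|_1\leq n_r^{-2}$. To find it, approximate $\mu_r$ in $L_1$, and then scale down the positive or the negative part to restore the zero integral. Define
\begin{align*}
f_0=\sum_ru_r\in\Hol,\qquad w=1+\sum_r\widetilde\mu_r\in\mathcal{W}_\delta.
\end{align*}
If $\delta_r\to0$, the second series converges uniformly, so $w$ is continuous.

At $n=n_r$, take $f^*=u_1+\dotsb+u_{r-1}+v_r$. Let $S^*$ consist of $\Lambda_0$ and the indices appearing in $f^*$. The cubes are disjoint, so $\|\sum_{r'>r}u_{r'}\|_\infty\leq1/n$ and, uniformly in $Q\in\Lambda_n$,
\begin{align*}
\int w(f_0-f^*)\psi_Q=\langle(1+\mu_r)(u_r-v_r),\psi_Q\rangle+O(1/n).
\end{align*}
The first term on the right is at most $\vartheta\lambda_n$ in absolute value. It vanishes on $S^*\setminus\Lambda_0$, by (iii) and by disjointness of the supports. Hence Lemma \ref{lem:select} applies for large $r$, and \eqref{eq:large} holds along $(n_r)$ with $\delta_r$ in place of $\delta$. Both statements follow.
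\end{proof}

\subsection{From the regression posterior to thresholding}\label{sec:proof2}
Fix $\eta\in(0,1)$ with $\tau(1/2+\eta)+\eta<1/2$, and put
\begin{align*}
\zeta_\bj=\sigma_0n^{-1/2}(2|\bj|\log2+\eta\log n)^{1/2}.
\end{align*}
On $\Lambda_n$ we have $\sigma_0\sqrt\eta\,\lambda_n\leq\zeta_\bj\leq2\sigma_0\lambda_n$. Suppose that, given the design, $Z_Q$ are centered Gaussian variables with variances at most $(1+2\delta_0)\sigma_0^2/n$. Then
\begin{align}\label{eq:noise}
|Z_Q|\leq(1+\delta_0)\zeta_\bj\quad\text{for all }Q=(\bj,\bk)\in\Lambda_n,
\end{align}
except with probability at most $2\sum_Q2^{-|\bj|}n^{-\eta/2}\to0$.

Let $\overline\zeta_\bj=(1+\delta_0)\zeta_\bj+4c_0\lambda_n$. We fix $c_0<1$ and $\delta_0$ so small that, for large $n$ and $|\sigma-\sigma_0|\leq n^{-s_0}$,
\begin{align*}
\frac{\overline\zeta_\bj^2}{(1-2\delta_0)\sigma^2}\leq(1+\eta)\frac{\zeta_\bj^2}{\sigma_0^2}.
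\end{align*}
This remains true if $\delta_0$ is decreased later. For $Q\notin\Lambda_0$ it follows that
\begin{align}\label{eq:pi}
\frac{\omega_{\bj,n}}{\sqrt n}\exp\left\{\frac{n\overline\zeta_\bj^2}{2(1-2\delta_0)\sigma^2}\right\}\leq\pi_Q:=(2^{|\bj|}n)^{\eta-1/2},
\qquad\sum_{Q\in\Lambda_n}\pi_Q\leq\frac{CD_n^{1/2+\eta}}{n^{1/2-\eta}}\to0.
\end{align}

\begin{lemma}\label{lem:post}
Let $e=f-K_nf_0$ and $g=(w-1)(f_0-f)-\mathcal{E}e$. There is $C_0\geq c_0$ such that, for small $\delta_0$, the following holds with expected posterior probability tending to one. For every $Q\in\Lambda_n$, $|e_Q-g_Q|\leq C_0\lambda_n$. If moreover $Q\notin\Lambda_0$ and $\max\{|\theta^0_Q|,|g_Q|\}\leq c_0\lambda_n$, then $\theta_Q=0$.
\end{lemma}

\begin{proof}
Let $Z_Q=\langle\varepsilon,\psi_Q\rangle_n$, and assume \eqref{eq:noise}. The quantity $z_Q=\theta_Q+\langle Y-f,\psi_Q\rangle_n/G_{QQ}$ does not depend on $\theta_Q$. Apply Lemma \ref{lem:design} to $f_0-K_nf_0$, which is orthogonal to $V_n$ in $L_2$. Uniformly in $Q$ and $f$, we get
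\begin{align}\label{eq:score}
G_{QQ}(z_Q-\theta_Q)=Z_Q+\langle f_0-K_nf_0,\psi_Q\rangle_n-\langle e,\psi_Q\rangle_n=Z_Q+g_Q-e_Q+o(\lambda_n).
\end{align}
Given $\sigma$ and the other coefficients, the posterior of $\theta_Q$ is its prior reweighted by
\begin{align*}
\exp\{-nG_{QQ}(\theta_Q-z_Q)^2/(2\sigma^2)\}.
\end{align*}
Call the conditioning values regular if $|z_Q|\leq(R+R_0)/2$ and $|\sigma-\sigma_0|\leq n^{-s_0}$. On $\mathcal{U}_n$ they are regular for every $Q$, since $|z_Q-\theta_Q|\leq C(|Z_Q|+\|f-f_0\|_n)=o(1)$.

For regular values, the reweighted slab has mass of order $\omega_{\bj,n}n^{-1/2}\geq n^{-a-1/2}$. Hence $|\theta_Q-z_Q|>C\lambda_n$ has conditional probability at most $n^{-2}$ if $C$ is large. If also $Q\notin\Lambda_0$ and $|G_{QQ}z_Q|\leq\overline\zeta_\bj$, we compare the slab with the spike. By \eqref{eq:pi}, the conditional probability of $\theta_Q\neq0$ is then at most $C\pi_Q$. Summing over $Q$, we find that outside a set of posterior probability $o(1)$,
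\begin{align}\label{eq:gibbs}
|\theta_Q-z_Q|\leq C\lambda_n\ \text{ for all }Q,\qquad\theta_Q=0\ \text{ if }Q\notin\Lambda_0\text{ and }|G_{QQ}z_Q|\leq\overline\zeta_\bj.
\end{align}
The first claim follows from \eqref{eq:score} and \eqref{eq:gibbs}, with $C_0$ independent of $\delta_0\leq1/4$.

Now let $\max\{|\theta^0_Q|,|g_Q|\}\leq c_0\lambda_n$. The first claim gives $|\theta_Q|\leq(C_0+2c_0)\lambda_n$. By \eqref{eq:score},
\begin{align*}
|G_{QQ}z_Q|\leq|Z_Q|+|g_Q|+|\theta^0_Q|+|G_{QQ}-1||\theta_Q|+o(\lambda_n)\leq\overline\zeta_\bj,
\end{align*}
provided that $2\delta_0(C_0+2c_0)\leq c_0$. The second claim follows from \eqref{eq:gibbs}.
\end{proof}

The next lemma says that the posterior selects any sparse function whose residual is nearly uncorrelated with all wavelets, whether or not that function is the truth.

\begin{lemma}\label{lem:select}
There is a constant $M\geq1$ with the following property. Let $\Lambda_0\subset S^*\subset\Lambda_n$ and $f^*=\sum_{Q\in S^*}\theta_Q^*\psi_Q$ be deterministic. Put $h=f_0-f^*$ and $\rho_Q=\int wh\psi_Q$. Suppose that
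\begin{gather*}
|S^*|\leq n^{s_0},\qquad\|h\|_\infty\leq n^{-2s_0},\qquad|\theta^*_Q|\geq M\lambda_n\ \text{ on }S^*\setminus\Lambda_0,\\
\max_{Q\in\Lambda_n}|\rho_Q|\leq c_0\lambda_n,\qquad\sum_{Q\in S^*}\rho_Q^2\leq c_0^2\lambda_n^2.
\end{gather*}
Then, uniformly under these conditions,
\begin{align*}
\E_{f_0,w}\Pi\Big(\theta_Q=0\text{ for }Q\notin S^*,\ \max_{Q\in S^*}|\theta_Q-\theta_Q^*|\leq M\lambda_n/2\ \Big|\ \bX,\bY\Big)\to1.
\end{align*}
\end{lemma}

\begin{proof}
Let $\widehat f=\sum_{Q\in S^*}\widehat\theta_Q\psi_Q$ be the least squares fit on $S^*$. Put $r_Q=\langle Y-\widehat f,\psi_Q\rangle_n$, which vanishes on $S^*$. Both $\widehat\theta-\theta^*$ and $r_Q$ are linear in $Y-f^*=h+\varepsilon$.

By Lemma \ref{lem:design}, the vector $(\langle h,\psi_Q\rangle_n)_{Q\in S^*}$ has norm at most $(c_0+o(1))\lambda_n$. The same bound holds for each $|\langle h,\psi_Q\rangle_n|$ with $Q\in\Lambda_n$. In view of \eqref{eq:gram}, the contribution of $h$ is at most $3c_0\lambda_n$, both to $\|\widehat\theta-\theta^*\|$ and to $|r_Q|$. The contributions of $\varepsilon$ to $\widehat\theta_Q$ and $r_Q$ are centered Gaussian given the design, with variances at most $2\sigma_0^2/n$ and $(1+2\delta_0)\sigma_0^2/n$. For large $M$, with probability tending to one, we therefore have
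\begin{align}\label{eq:ls}
\max_{Q\in S^*}|\widehat\theta_Q-\theta^*_Q|\leq M\lambda_n/4,\qquad|r_Q|\leq\overline\zeta_\bj\quad\text{for all }Q\in\Lambda_n.
\end{align}

Fix $\sigma$ with $|\sigma-\sigma_0|\leq n^{-s_0}$. The likelihood is proportional to
\begin{align}\label{eq:lik}
\exp\bigg\{\frac{n}{\sigma^2}\sum_{Q\notin S^*}r_Q\theta_Q-\frac{n}{2\sigma^2}(\theta-\widehat\theta)^TG(\theta-\widehat\theta)\bigg\}.
\end{align}
Let $I(S)$ be the prior integral of \eqref{eq:lik} over those $\theta$ in the ball $\|\theta-\theta^0\|\leq n^{-s_0}$ whose support is $S$. On this ball $\sum_{Q\in S^*}|\theta_Q-\theta^0_Q|\leq n^{-s_0/2}$. Since $\log p$ is Lipschitz on $[-R_0,R_0]$, we have
\begin{align*}
\prod_{Q\in A}p(\theta_Q)=(1+o(1))\prod_{Q\in A}p(\theta^0_Q),\quad\text{uniformly in }A\subset S^*.
\end{align*}

Write $G_A$ for the principal submatrix of $G$ on $A$. For large $M$, the law $\mathrm{N}(\widehat\theta,\sigma^2G_{S^*}^{-1}/n)$ gives mass $1-o(1)$ to the cube $\max_{S^*}|\theta_Q-\widehat\theta_Q|\leq M\lambda_n/4$. This cube lies in the event of the lemma. It also lies in the ball, because $\|\theta^*-\theta^0\|\leq\|h\|_\infty$ and $\lambda_n|S^*|^{1/2}=o(n^{-s_0})$. Thus $I(S^*)$ and the contribution of the cube are both $(1+o(1))I^*$, where
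\begin{align*}
I^*=\Pi(\operatorname{supp}\theta=S^*)\,(2\pi\sigma^2/n)^{|S^*|/2}(\det G_{S^*})^{-1/2}\prod_{Q\in S^*}p(\theta^0_Q).
\end{align*}

For another support $S\supset\Lambda_0$, let $A=S\cap S^*$, $S^+=S\setminus S^*$ and $S^-=S^*\setminus S$. Integrating \eqref{eq:lik} over $(\theta_Q)_{Q\in A}\in\mathbb{R}^A$ gives the factor $(2\pi\sigma^2/n)^{|A|/2}(\det G_A)^{-1/2}$, and replaces the quadratic form by its minimum over these coordinates. By \eqref{eq:gram}, this minimum is at least
\begin{align*}
(1-2\delta_0)\bigg(\sum_{Q\in S^+}\theta_Q^2+\sum_{Q\in S^-}\widehat\theta_Q^2\bigg),
\end{align*}
and $\det G_{S^*}\leq2^{|S^-|}\det G_A$. Next integrate over the coordinates in $S^+$, using that $p$ is bounded. By \eqref{eq:pi} and \eqref{eq:ls},
\begin{align*}
\frac{I(S)}{I^*}\leq2\prod_{Q\in S^+}(C\pi_Q)\prod_{Q\in S^-}\left(Cn^{a+1/2}e^{-n\widehat\theta_Q^2/(4\sigma^2)}\right).
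\end{align*}
On $S^-$ we have $|\widehat\theta_Q|\geq3M\lambda_n/4$, so each factor in the last product is at most $n^{-2}$ if $M$ is large. Consequently
\begin{align*}
\sum_{S\neq S^*}\frac{I(S)}{I^*}\leq2\bigg[\exp\bigg(C\sum_Q\pi_Q+\frac1n\bigg)-1\bigg]\to0.
\end{align*}
Uniformly in $\sigma$, the part of the ball outside the event of the lemma thus has conditional posterior probability $o(1)$. Lemma \ref{lem:consistent} completes the proof.
\end{proof}

\subsection{Proof of the results in Section \ref{sec:det}}\label{sec:proof3}

\begin{proof}[Proof of Proposition \ref{prop:stable}]
If $d=1$, the pointwise bound \eqref{eq:tao} below gives $\|F\|_\infty\leq C\|g\|_\infty\leq C\delta\|F\|_\infty+C\gamma$. This proves (ii).

Let $d\geq2$. For each level $\bi\leq\bJ_n$, define the mixed norm
\begin{align*}
\|g\|_{\bi,q}=\bigg\{\sum_{\Delta}|\Delta|\bigg(\frac1{|\Delta|}\int_\Delta g^2\bigg)^{q/2}\bigg\}^{1/q},
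\end{align*}
where the sum is over the boxes of level $\bi$. It is monotone in $|g|$, and it is at most $\|g\|_q$. By the triangle inequality over neighboring boxes, replacing $\int_\Delta$ by $\int_{\Delta^*}$ changes it by at most a constant factor. Put $\Gamma_\bi=\|g\|_{\bi,q}$ and $t_\bi=\lambda2^{|\bi|/2}$.

\emph{Step 1: the fine levels.} We claim that
\begin{align}\label{eq:fine}
\|F-K_\bi F\|_{\bi,q}\leq Cq^{d-3/2}\Gamma_\bi.
\end{align}
Sort the levels $\bj\not\leq\bi$ according to the nonempty set $\mathcal{L}=\{l:j_l>i_l\}$. It is enough to treat one such set. Let $x$ denote the variables in $\mathcal{L}$, and $y$ the remaining $r\leq d-1$ variables. The corresponding part of $F$ is
\begin{align*}
F^{\mathcal{L}}(x,y)=\sum_P\psi_P(x)F_P(y),
\end{align*}
where $P$ runs over the indices in $x$ with $i_l<j_l\leq J_{n,l}$ for $l\in\mathcal{L}$. Let $g_P(y)=\int g(x,y)\psi_P(x)dx$, and let $K$ be the projection in $y$ on the levels $j_l\leq i_l$, $l\notin\mathcal{L}$. Then $F_P$ is a $\lambda$-thresholding of $Kg_P$.

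Write a box of level $\bi$ as $\Delta_1\times\Delta_2$, in the variables $x$ and $y$. Write $P\sim\Delta_1$ if the support of $\psi_P$ meets $\Delta_1$. Orthonormality in $x$, Jensen's inequality in $y$ and Lemma \ref{lem:vector} give
\begin{align*}
\|F^{\mathcal{L}}\|_{\bi,q}^q&\leq\sum_{\Delta_1}|\Delta_1|^{1-q/2}\int\bigg(\sum_{P\sim\Delta_1}F_P(y)^2\bigg)^{q/2}dy\\
&\leq(Cq^{d-3/2})^q\sum_{\Delta_1}|\Delta_1|^{1-q/2}\int\bigg(\sum_{P\sim\Delta_1}(Kg_P)(y)^2\bigg)^{q/2}dy.
\end{align*}
When $r=0$ there is no $y$, and the second inequality follows from \eqref{eq:thr}. If $P\sim\Delta_1$, then $\psi_P$ is supported in $\Delta_1^*$. So for $y\in\Delta_2$, by \eqref{eq:local}, Cauchy--Schwarz and Bessel's inequality,
\begin{align*}
\sum_{P\sim\Delta_1}(Kg_P)(y)^2\leq\frac{C}{|\Delta_2|}\int_{\Delta_2^*}\sum_{P\sim\Delta_1}g_P^2\leq\frac{C}{|\Delta_2|}\int_{\Delta_1^*\times\Delta_2^*}g^2.
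\end{align*}
Inserting this bound proves \eqref{eq:fine}.

\emph{Step 2: the coarse levels.} We have
\begin{align*}
K_\bi F=K_\bi g+\sum_{\bj\leq\bi}\sum_\bk(F_{\bj,\bk}-g_{\bj,\bk})\psi_{\bj,\bk}.
\end{align*}
By \eqref{eq:local}, $\|K_\bi g\|_q\leq C\Gamma_\bi$. By \eqref{eq:thr} and \eqref{eq:local}, the inner sum at level $\bj$ has $L_q$-norm at most $C\min\{t_\bj,\Gamma_\bj\}$. The hypothesis on $g$ and \eqref{eq:fine} therefore give
\begin{align*}
\Gamma_\bi\leq\gamma+\delta\|F\|_{\bi,q}\leq\gamma+C\delta q^{d-3/2}\Gamma_\bi+C\delta\sum_{\bj\leq\bi}\min\{t_\bj,\Gamma_\bj\}.
\end{align*}
If the constant $c$ in the proposition is small, the middle term is at most $\Gamma_\bi/2$.

Let $\Theta=\max_{\bj\leq\bJ_n}\Gamma_\bj/(\gamma+\sqrt{\gamma t_\bj})$, which is finite. Treating $t_\bj\leq\gamma$ and $t_\bj>\gamma$ separately, we see that $\min\{t_\bj,\Gamma_\bj\}\leq(1+2\Theta)\sqrt{\gamma t_\bj}$. Also $\sum_{\bj\leq\bi}\sqrt{t_\bj}\leq C\sqrt{t_\bi}$. Hence $\Theta\leq2+C\delta(1+2\Theta)$, and $\Theta\leq5$ if $c$ is small.

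\emph{Step 3: the supremum norm.} Let $a_\bj=2^{|\bj|/2}\max_\bk|g_{\bj,\bk}|$. By Cauchy--Schwarz on the support of $\psi_{\bj,\bk}$,
\begin{align*}
a_\bj\leq C2^{|\bj|/q}\Gamma_\bj\leq Cn^{1/q}(\gamma+\sqrt{\gamma t_\bj}).
\end{align*}
If $F$ has a nonzero coefficient at level $\bj$, then $t_\bj\leq a_\bj/c_0$. The last display then implies $a_\bj\leq Cn^{2/q}\gamma$. By \eqref{eq:thr}, such a level contributes at most $Ca_\bj$ to $\|F\|_\infty$. There are at most $C(\log n)^d$ levels, so (i) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cascade}]
Write points as $(x,y)$ with $y=(y_2,\dotsc,y_d)$. Let $i_l=\lceil\alpha_l^{-1}\log_2(1/\epsilon_n)\rceil$, so that
\begin{align*}
\epsilon_n\leq\lambda_n2^{|\bi|/2}\leq2^{d/2}\epsilon_n.
\end{align*}
Put $c_1=\min\{\vartheta/2,\,R2^{-d/2-\max_l\alpha_l}\}$. Coefficients of size $c_1\lambda_n$ at level $\bi$ then satisfy the bound defining $\Hol$.

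The construction uses a large integer $m\geq3$, a large constant $C_1\geq1$ and a small constant $s'>0$. These are chosen below, independently of $\delta$ and $n$. Put
\begin{align*}
H=\lceil C_1/\kappa(\delta)\rceil,\qquad B=\left\lfloor\frac{s'\log_2n}{mH}\right\rfloor,\qquad m_0=\left\lceil\log_2(MH^{d-3/2}/c_1)\right\rceil.
\end{align*}
In Steps 2 to 4, the constants $c,C$ depend only on $d$ and the wavelets.

\emph{Step 1: the functions $u$ and $v$.} There is an interval on which $\psi\geq c_\psi>0$. If $m$ is large, then for each $l\geq2$ we can recursively choose
\begin{align*}
\chi_{l,t}(y_l)=\psi(2^{i_l+mt}y_l-k_{l,t}),\qquad t=0,1,2,\dotsc,
\end{align*}
with supporting intervals $T_{l,t}$, such that $\chi_{l,t}\geq c_\psi$ on $T_{l,t+1}$. In particular these intervals are nested. We let $T_{l,0}$ contain the $l$th coordinate of the center of $O$. For $\nu=(\nu_2,\dotsc,\nu_d)$, put
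\begin{align*}
\chi_\nu(y)=\prod_{l\geq2}\chi_{l,\nu_l}(y_l),\qquad\mathcal{C}_\nu=\prod_{l\geq2}(T_{l,\nu_l}\setminus T_{l,\nu_l+1}).
\end{align*}
The cells $\mathcal{C}_\nu$ are pairwise disjoint.

Stage $b=1,\dotsc,B$ uses the set $\mathcal{N}_b=\{(b-1)H+1,\dotsc,bH\}^{d-1}$. To $\nu\in\mathcal{N}_b$ we attach the level
\begin{align*}
j_\nu=i_1-m|\nu|+2(b-m_0)
\end{align*}
in the variable $x$. Let $r_1=i_1$ and $r_{b+1}=\min_{\nu\in\mathcal{N}_b}j_\nu$. For $\nu\in\mathcal{N}_b$ we have $j_\nu-r_b\leq2-m\sum_l\{\nu_l-(b-1)H\}$. Hence
\begin{align}\label{eq:gap}
j_\nu\leq r_b+2-m<r_b,\qquad\sum_{\nu\in\mathcal{N}_b}2^{j_\nu-r_b}\leq1.
\end{align}

Let $\ell=2^{-r_{B+1}}$, and let $L$ be an integer larger than the length of the support of $\psi$. Choose $x_0\in\ell\mathbb{Z}$ nearest to the first coordinate of the center of $O$. For $0\leq b\leq B$, let $\mathcal{X}_b$ be the interval with center $x_0$ and radius $(B+1-b)L\ell$.

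For $\nu\in\mathcal{N}_b$, let $S_\nu$ index the wavelets proportional to $\psi(2^{j_\nu}x-k)\chi_\nu(y)$ whose support in $x$ lies in $\mathcal{X}_b$. This set is nonempty, and its level satisfies $|\bj|=|\bi|+2(b-m_0)$. Let $S$ be the union of all the $S_\nu$, and put
\begin{align*}
v_b=M\lambda_n\sum_{\nu\in\mathcal{N}_b}\sum_{Q\in S_\nu}\psi_Q,\qquad v=\sum_{b=1}^Bv_b,\qquad A_b=M\lambda_n2^{|\bi|/2+b-m_0}.
\end{align*}
Let $u$ be $c_1\lambda_n$ times the sum of the wavelets proportional to $\psi(2^{i_1}x-k)\chi_{\boldsymbol0}(y)$ whose support in $x$ lies in $\mathcal{X}_0$. With the periodic function $\Psi=\sum_{k\in\mathbb{Z}}\psi(\cdot-k)$, we have
\begin{align}\label{eq:periodic}
\begin{aligned}
u(x,y)&=c_1\lambda_n2^{|\bi|/2}\Psi(2^{i_1}x)\chi_{\boldsymbol0}(y)&&\text{for }x\in\mathcal{X}_1,\\
v_b(x,y)&=A_b\sum_{\nu\in\mathcal{N}_b}\Psi(2^{j_\nu}x)\chi_\nu(y)&&\text{for }x\in\mathcal{X}_{b+1},\ b<B.
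\end{aligned}
\end{align}

All levels used differ from $\bi$ by at most $ds'\log_2n+2m_0$ in each coordinate, and $i_l/\log_2n\to\beta/\alpha_l\in(0,\tau_l)$. So for small $s'$ and large $n$, all these wavelets are interior elements of the basis with indices in $\Lambda_n\setminus\Lambda_0$. They are supported in a box which shrinks to the center of $O$. Also $|S|\leq n^{ds'+o(1)}$ and $\|u\|_\infty+\|v\|_\infty\leq\epsilon_nn^{s'+o(1)}$. This gives (i) and (ii) for small $s'$. In stage $B$,
\begin{align*}
\lambda_n2^{|\bj|/2}\geq\epsilon_n2^{B-m_0}\geq\epsilon_n2^{-m_0-1}n^{s'/(mH)}.
\end{align*}
Since $H\leq2C_1/\kappa(\delta)$, this gives (iv) with $c_*=s'/(4mC_1)$.

\emph{Step 2: the residual is large on a fixed fraction of each short interval.} Let $h=u-v$. Fix $\nu\in\mathcal{N}_b$, $y\in\mathcal{C}_\nu$ and a dyadic interval $I\subset\mathcal{X}_b$ of length $2^{-r_b}$. We claim that, if $C_1$ is large,
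\begin{align}\label{eq:PZ}
\big|\{x\in I:|h(x,y)|\geq cA_bH^{d-3/2}\}\big|\geq c|I|.
\end{align}
The stages after $b$ vanish at this $y$. By \eqref{eq:gap}, $v_b(\cdot,y)$ varies by at most $CA_b$ on $I$. So by \eqref{eq:periodic}, on $I$ we have
\begin{align*}
|h(x,y)-Z(x)|\leq CA_b,\qquad Z(x)=z_0+\sum_{j\geq r_b}z_j\Psi(2^jx),
\end{align*}
for a constant $z_0$. Each $z_j$ with $j\geq r_b$ comes from $u$ or from a single earlier stage, again by \eqref{eq:gap}.

Suppose that $b\geq2$. Then $\chi_{\nu'}(y)\geq c_\psi^{d-1}$ for all $H^{d-1}$ indices $\nu'\in\mathcal{N}_{b-1}$, and their levels $j_{\nu'}$ take at most $dH$ values. By Cauchy--Schwarz,
\begin{align*}
\sum_{j\geq r_b}z_j^2\geq\frac{(c_\psi^{d-1}H^{d-1}A_{b-1})^2}{dH}\geq cA_b^2H^{2d-3}.
\end{align*}
For $b=1$, the lower bound $cA_1^2H^{2d-3}$ comes from $u$, by the choice of $m_0$.

Give $I$ the uniform probability measure. The functions $1$ and $\Psi(2^j\cdot)$, $j\geq r_b$, are then orthonormal, because $\int\psi=0$ and, for $j\geq0$,
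\begin{align*}
\int_0^1\Psi(t)\Psi(2^jt)dt=\sum_k\int_{\mathbb{R}}\psi(t)\psi(2^jt-k)dt=\one\{j=0\}.
\end{align*}
The number $2^j+2^{j'}$ determines the unordered pair $\{j,j'\}$. Hence, for every integer $k\neq0$, the fourth absolute moment of $\sum_{j\geq r_b}z_je^{2\pi\mathrm{i}k2^jx}$ is at most $2(\sum_{j\geq r_b}z_j^2)^2$. The Fourier series of $\Psi$ converges absolutely, as $\Psi$ is $C^1$. Minkowski's inequality therefore gives $\E Z^4\leq C(\E Z^2)^2$. By the Paley--Zygmund inequality, $Z^2\geq\E Z^2/2\geq cA_b^2H^{2d-3}$ on a fraction $c$ of $I$. Since $H\geq C_1$, the error $CA_b$ is negligible for large $C_1$, and \eqref{eq:PZ} follows.

\emph{Step 3: moving each wavelet onto the set where the residual is large.} For $y\in\mathcal{C}_\nu$ and $I$ as in Step 2, let $\varpi_\nu(\cdot,y)$ on $I$ be the indicator of the set in \eqref{eq:PZ}, normalized to have average one over $I$. Set $\varpi_\nu=0$ outside $\mathcal{X}_b\times\mathcal{C}_\nu$. Then $0\leq\varpi_\nu\leq C$. For $Q\in S_\nu$ define
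\begin{align*}
\widetilde\psi_Q=\varpi_\nu\,\overline{\psi}_Q,
\end{align*}
where the bar denotes averaging in $x$ over the dyadic intervals of length $2^{-r_b}$. We claim that for every index $Q'$ and all numbers $|\xi_Q|\leq1$,
\begin{align}\label{eq:almost}
\bigg|\sum_{Q\in S}\xi_Q\langle\widetilde\psi_Q-\psi_Q,\psi_{Q'}\rangle\bigg|\leq C2^{-m/2}.
\end{align}

Write $\psi_{Q'}=\phi_1(x)\prod_{l\geq2}\phi_l(y_l)$, with levels $j_l'$, and put
\begin{align*}
e_{l,t}=2^{(i_l+mt)/2}\int_{T_{l,t}}|\phi_l|\leq C2^{-|i_l+mt-j_l'|/2}.
\end{align*}
Thus $\sum_te_{l,t}\leq C$. For a fixed $\nu$ we have $\sum_{Q\in S_\nu}\xi_Q\psi_Q=W(x)\Upsilon(y)$, where $\Upsilon=\chi_\nu\prod_{l\geq2}2^{(i_l+m\nu_l)/2}$. Here $|W|\leq C2^{j_\nu/2}$, and $|\langle W,\phi_1\rangle|\leq1$ by orthonormality. We split the contribution of $S_\nu$ to \eqref{eq:almost} in two.

For $y\notin\mathcal{C}_\nu$, the function to be integrated against $\psi_{Q'}$ is $-W\Upsilon$. It vanishes unless $y_l\in T_{l,\nu_l+1}$ for some $l$. This part is therefore at most
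\begin{align*}
C2^{-m/2}\sum_{l\geq2}e_{l,\nu_l+1}\prod_{l'\geq2,\,l'\neq l}e_{l',\nu_{l'}}.
\end{align*}

For $y\in\mathcal{C}_\nu$, the function is $(\varpi_\nu\overline W-W)\Upsilon$. Its first factor is bounded by $C2^{j_\nu/2}$, and has integral zero over every dyadic interval of length $2^{-r_b}$. The integral of this factor against $\phi_1$ is thus at most
\begin{align*}
C2^{j_\nu/2}\min\bigg\{\int_0^1|\phi_1|,\ 2^{-r_b}\int_0^1|\phi_1'|\bigg\}
\leq C2^{j_\nu/2}\min\{2^{-j_1'/2},2^{-r_b+j_1'/2}\}\leq C2^{(j_\nu-r_b)/2}.
\end{align*}
By \eqref{eq:gap}, this part is at most $C2^{-m/2}\prod_{l\geq2}e_{l,\nu_l}$. Summing both bounds over $\nu$ proves \eqref{eq:almost}.

\emph{Step 4: the perturbation $\mu$.} Choose $m$ so that the right side of \eqref{eq:almost} is at most $\vartheta/(4M)$. The matrix $(\langle\widetilde\psi_Q,\psi_{Q'}\rangle)_{Q',Q\in S}$ is then within $1/2$ of the identity in the $\ell_\infty$ operator norm. So there are numbers $|\xi_Q|\leq2M\lambda_n$ such that $\widetilde v=\sum_{Q\in S}\xi_Q\widetilde\psi_Q$ satisfies
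\begin{align*}
\langle\widetilde v,\psi_{Q'}\rangle=M\lambda_n\quad\text{for }Q'\in S.
\end{align*}
For $Q'\notin S$, \eqref{eq:almost} gives $|\langle\widetilde v,\psi_{Q'}\rangle|\leq\vartheta\lambda_n/2$.

Put $\mu=\widetilde v/h$ where $\widetilde v\neq0$, and $\mu=0$ elsewhere. A point with $\widetilde v\neq0$ lies in $\mathcal{X}_b\times\mathcal{C}_\nu$ for exactly one $b$ and $\nu\in\mathcal{N}_b$. At such a point, $|\widetilde v|\leq CA_b$ and $|h|\geq cA_bH^{d-3/2}$. Hence
\begin{align*}
|\mu|\leq CH^{3/2-d}\leq CC_1^{3/2-d}\delta\leq\delta
\end{align*}
if $C_1$ is large. Moreover $\rho=(1+\mu)h=u-v+\widetilde v$, so (iii) follows from $c_1\leq\vartheta/2$.

Finally, $h$ and $\mu$ vanish outside a box of volume $o(1)$. On the rest of $O$, give $\mu$ the constant value that makes $\int\mu=0$. This value is at most $\delta$ in absolute value for large $n$, and $\rho$ is unchanged.
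\end{proof}

\section{Technical lemmas}\label{sec:tech}
The first two lemmas give the crude statistical estimates used above. They hold uniformly over $f_0\in\Hol$ and $w\in\mathcal{W}_{\delta_0}$.

\begin{lemma}\label{lem:design}
The bounds \eqref{eq:gram} hold with probability tending to one. For any deterministic bounded function $h$, with probability tending to one uniformly in $h$,
\begin{align*}
\max_{Q\in\Lambda_n}\left|\langle h,\psi_Q\rangle_n-\int wh\psi_Q\right|\leq C\lambda_n\|h\|_\infty.
\end{align*}
\end{lemma}

\begin{proof}
Let $\{\Phi_k\}$ be the orthonormal basis of $V_n$ formed by products of father wavelets. In this basis, $\mathcal{E}$ is a symmetric matrix with at most $C$ nonzero entries in each row. Each entry is a centered average of independent variables whose absolute values and variances are at most $CD_n$. By Bernstein's inequality and a union bound, all entries are at most $C\lambda_nD_n^{1/2}=o(n^{-s_0})$ in absolute value.

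Since $\|\sum_ka_k\Phi_k\|_\infty\asymp D_n^{1/2}\max_k|a_k|$, the norm of $\mathcal{E}$ is $o(n^{-s_0})$ in both $L_2$ and $L_\infty$. With $|w-1|\leq\delta_0$, this gives \eqref{eq:gram}. The last assertion also follows from Bernstein's inequality, because $(h\psi_Q)(\bX_1)$ is bounded by $CD_n^{1/2}\|h\|_\infty$ and has variance at most $2\|h\|_\infty^2$.
\end{proof}

\begin{lemma}\label{lem:consistent}
We have $\E_{f_0,w}\Pi(\mathcal{U}_n^c\data)\to0$.
\end{lemma}

\begin{proof}
Let $\widehat f=\sum\widehat\theta_Q\psi_Q$ be the least squares fit in $V_n$, and let $\widehat\sigma=\|Y-\widehat f\|_n$. Then
\begin{align*}
\|\widehat f-K_nf_0\|_n\leq\|f_0-K_nf_0\|_\infty+O_P(\sqrt{D_n/n}),\qquad|\widehat\sigma-\|\varepsilon\|_n|\leq\|\widehat f-f_0\|_n.
\end{align*}
By \eqref{eq:bias} and \eqref{eq:gram}, we may assume that $\|\widehat\theta-\theta^0\|+|\widehat\sigma-\sigma_0|\leq n^{-2s_0}$. With $t=\widehat\sigma^2/\sigma^2$, the log-likelihood at $(\theta,\sigma)$ falls short of its maximum by
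\begin{align*}
\frac n2(t-1-\log t)+\frac{n}{2\sigma^2}\|f-\widehat f\|_n^2.
\end{align*}
This is at least $cn^{1-2s_0}$ outside $\mathcal{U}_n$. It is at most $C$ when every coordinate of $(\theta,\sigma)$ is within $1/n$ of $(\widehat\theta,\widehat\sigma)$. Since $R<R_0$, the latter set has prior mass at least $(cn^{-a-1})^{D_n+1}$. Hence $\Pi(\mathcal{U}_n^c\data)\leq\exp(CD_n\log n-cn^{1-2s_0})$, which tends to zero because $\tau<1-2s_0$.
\end{proof}

The remaining lemmas track the dependence on $q$ in inequalities for wavelet series. We use three classical facts.
\begin{enumerate}
\item[(F1)] $\|\mathcal{M}\phi\|_r\leq C(r-1)^{-1}\|\phi\|_r$ for $1<r\leq2$.
\item[(F2)] $\int(\mathcal{M}g)^2\phi\leq C\int g^2\mathcal{M}\phi$ for $\phi\geq0$ (Fefferman and Stein \cite{FS}).
\item[(F3)] For $q\geq3$, a conditionally symmetric martingale with values in a Hilbert space has $L_q$-norm at most $C\sqrt q$ times the $L_q$-norm of its square function (Wang \cite{W}). This covers dyadic martingales starting at zero.
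\end{enumerate}

Consider the three grids $\{2^{-r}([0,1)+k+(-1)^rz):r,k\in\mathbb{Z}\}$ with $z\in\{0,1/3,2/3\}$. Every bounded interval lies in an interval of comparable length from one of them. Choose such an interval $I_{j,k}$, with $|I_{j,k}|\asymp2^{-j}$, whose closure contains the support of $\psi_{j,k}$. For boundary and father wavelets, take a standard dyadic subinterval of $[0,1]$. In this way $\psi_{j,k}$ is always $C^1$ on $I_{j,k}$. For finitely many vectors $\xi_{j,k}$ in a Euclidean space, put
\begin{align*}
\mathcal{S}(\xi)=\bigg(\sum_{j,k}2^j\|\xi_{j,k}\|^2\one_{I_{j,k}}\bigg)^{1/2}.
\end{align*}

\begin{lemma}\label{lem:LP}
Let $q\geq4$. With constants independent of the dimension of the Euclidean space,
\begin{align}\label{eq:synthesis}
\Big\|\sum_{j,k}\xi_{j,k}\psi_{j,k}\Big\|_q\leq C\sqrt q\,\|\mathcal{S}(\xi)\|_q.
\end{align}
If $g=(g_P)_P$ is a vector valued function on $[0,1]$ and $\xi_{j,k}=\int g\psi_{j,k}$, then
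\begin{align}\label{eq:analysis}
\|\mathcal{S}(\xi)\|_q+\Big\|\Big(\sum_P(\mathcal{M}g_P)^2\Big)^{1/2}\Big\|_q\leq C\sqrt q\,\|g\|_q.
\end{align}
\end{lemma}

\begin{proof}
In \eqref{eq:synthesis}, the father terms are pointwise at most $C\mathcal{S}(\xi)$. It is therefore enough to treat the mother wavelets assigned to one grid. Let $\nabla_r$ be the martingale difference between generations $r$ and $r+1$ of that grid, and write $|I_{j,k}|=2^{-r(j,k)}$. The zero integral of $\psi_{j,k}$ and the bound on its derivative give
\begin{align*}
\psi_{j,k}=\sum_{s\geq0}\nabla_{r(j,k)+s}\psi_{j,k},\qquad|\nabla_{r(j,k)+s}\psi_{j,k}|\leq C2^{-s}2^{j/2}\one_{I_{j,k}}.
\end{align*}
Each point lies in boundedly many $I_{j,k}$ of a given length. So for fixed $s$, the dyadic martingale $\sum_{j,k}\xi_{j,k}\nabla_{r(j,k)+s}\psi_{j,k}$ has square function at most $C2^{-s}\mathcal{S}(\xi)$. Apply (F3) and sum over $s$.

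For \eqref{eq:analysis}, let $\phi\geq0$ and $t>0$. If the average of $\phi$ over $I_{j,k}$ exceeds $t$, then $I_{j,k}\subset\{\mathcal{M}\phi>t\}$. By Bessel's inequality, the sum of $\|\xi_{j,k}\|^2$ over these indices is at most $\int_{\{\mathcal{M}\phi>t\}}\|g\|^2$. Integrating over $t$ gives
\begin{align*}
\int\mathcal{S}(\xi)^2\phi\leq C\int\|g\|^2\mathcal{M}\phi.
\end{align*}
By (F2), the same bound holds with $\sum_P(\mathcal{M}g_P)^2$ in place of $\mathcal{S}(\xi)^2$. Now take the supremum over $\|\phi\|_{q/(q-2)}\leq1$, and use H\"older's inequality and (F1).
\end{proof}

\begin{lemma}\label{lem:vector}
Let $1\leq r\leq d$ and $q\geq4$. Let $(g_P)$ be a finite family of bounded functions on $[0,1]^r$, and let $F_P$ be a $\lambda_P$-thresholding of $g_P$, where the $\lambda_P>0$ are arbitrary. Then
\begin{align*}
\Big\|\Big(\sum_PF_P^2\Big)^{1/2}\Big\|_q\leq Cq^{r-1/2}\Big\|\Big(\sum_Pg_P^2\Big)^{1/2}\Big\|_q.
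\end{align*}
\end{lemma}

\begin{proof}
Let $r=1$, and let $F$ be a $\lambda$-thresholding of $g$. If $\psi_{j,k}(y)\neq0$, then $|g_{j,k}|\leq C'2^{-j/2}\mathcal{M}g(y)$. So only levels with $c_0\lambda2^{j/2}<C'\mathcal{M}g(y)$ contribute to $F(y)$. If the expansion of $F$ has no such level, then $F(y)=0$. Otherwise let $j^*$ be the largest one. By Definition \ref{def:thr} and \eqref{eq:local},
\begin{align}\label{eq:tao}
|F(y)|\leq|K_{j^*}g(y)|+C\lambda2^{j^*/2}\leq C\mathcal{M}g(y).
\end{align}
The case $r=1$ now follows from \eqref{eq:analysis}.

Let $r\geq2$, and write $y=(t,y')$. Expand $F_P(t,y')=\sum_{j,k}\psi_{j,k}(t)F_{P,j,k}(y')$, and put $g_{P,j,k}(y')=\int g_P(t,y')\psi_{j,k}(t)dt$. Applying \eqref{eq:synthesis} for each $y'$ gives
\begin{align*}
\Big\|\Big(\sum_PF_P^2\Big)^{1/2}\Big\|_q\leq C\sqrt q\,\Big\|\Big(\sum_{P,j,k}2^j\one_{I_{j,k}}(t)F_{P,j,k}(y')^2\Big)^{1/2}\Big\|_q.
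\end{align*}
The function $2^{j/2}F_{P,j,k}$ is a $2^{j/2}\lambda_P$-thresholding of $2^{j/2}g_{P,j,k}$ in $r-1$ variables. By induction, applied for each $t$, we may replace $F_{P,j,k}$ by $g_{P,j,k}$ on the right at the cost of a factor $Cq^{r-3/2}$. Then \eqref{eq:analysis}, applied for each $y'$, costs a further factor $C\sqrt q$ and completes the proof.
\end{proof}

\end{document}
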